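\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\poly}{poly}

\title{On computing the maximum likelihood estimate for multi-class logistic regression in strongly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing the maximum likelihood estimate for logistic regression with $N$ samples, $D$ features and $C$ classes, assuming nothing about the conditioning of the data. We decide whether the estimate exists and, if it does, find the exact estimate of a model whose logits are shifted by at most $\varepsilon$. This takes $\poly(N,D,C)\log\log(1/\varepsilon)$ real operations (including $\exp$ and $\log$) and linear programs of polynomial size. With the recent strongly polynomial algorithm for linear programming, the bound on the total number of operations is independent of the data. The true logits can be found to within $\varepsilon$ with a doubly logarithmic dependence on a condition number of the design. The main theorem applies to any convex quadratic plus a sum of exponentials, minimized over a polyhedron. We also show that for rational data the digits of the estimate can be computed in polynomial time, although the condition number of the Hessian can be doubly exponential.
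\end{abstract}

\section{Introduction}

Fitting a logistic regression model raises two questions: whether the maximum likelihood estimate (MLE) exists, and how much work is needed to find it. Silvapulle \cite{silvapulle} and Albert and Anderson \cite{albert} answered the first in terms of separation of the data, which can be tested by a linear program \cite{konis}. Nwaigwe and Rychlik \cite{nr} showed that positive labels guarantee existence. They approached the second question through the condition number of the Hessian at the MLE, which governs the rate of gradient descent.

Other answers to the second question also depend on the numbers in the dataset. The rates in \cite{freund} involve the distance from separability. The ellipsoid and interior-point methods of \cite{straszak,burgisser} approximate the optimal value, in a number of steps that grows with the bit length or the conditioning of the input and with $\log(1/\varepsilon)$. Hochbaum and Shanthikumar \cite{hochbaum} and Chubanov \cite{chubanov} reduce separable convex minimization to sequences of linear programs, again with bounds that grow with the data and with $\log(1/\varepsilon)$. Moreover, a small error in the value says little about the coefficients. Some of them may be determined entirely by samples whose contribution to the loss is extremely small.

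A bound that is polynomial in the dimensions and independent of the data is called strongly polynomial. Such bounds are known for certain structured convex problems. These include matrix scaling \cite{lsw} and frame scaling \cite{dadush}, where the marginals are matched to within $\varepsilon$ with a $\log(1/\varepsilon)$ dependence, and some convex flow problems \cite{vegh}; see also \cite{cui} for separable quadratic objectives. For logistic regression there was an obstacle, since even the existence test is a general linear feasibility problem. A strongly polynomial algorithm for linear programming has now been given \cite{openai,lp50}. It is therefore natural to ask whether the nonlinear part of the problem is a further obstacle.

We show that it is not. Theorem~\ref{thm:general} reduces the minimization of a convex quadratic plus a sum of exponentials to $\poly\cdot\log\log(1/\varepsilon)$ linear programs, where the polynomial depends only on the dimensions. The output is an exact minimizer after each exponential, however small, is multiplied by a factor between $e^{-\varepsilon}$ and $1$. Theorem~\ref{thm:logistic} applies this to the MLE, for hard or soft labels and a data matrix of any rank, and also controls the distance to the true MLE. Theorem~\ref{thm:bits} is a counterpart for Turing machines. To our knowledge no data-independent bound was known for logistic regression, and the doubly logarithmic dependence on $\varepsilon$ in such a bound is new even for matrix scaling. The polynomials have high degree, and we do not propose the algorithm for practical use.

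The algorithm finds the largest exponential term at the optimum, replaces it by a Taylor polynomial, and repeats. Several ingredients adapt known ideas. Treating variables in order of magnitude recalls the layered method of Vavasis and Ye \cite{vavasis}, and interpolation on shrinking grids comes from \cite{hochbaum}. The search in Section~\ref{sec:one} is a parametric search in the spirit of \cite{megiddo}. We bound its length by a multiplicative analogue of the lemma of Goemans used by Radzik \cite{radzik}.

\section{Notation and setup}\label{sec:setup}

We follow the notation of \cite{nr}. The samples are the columns of $\bX\in\R^{D\times N}$. The label matrix $\bT\in\R^{C\times N}$ is nonnegative and has column sums $1$. For $\bW\in\R^{C\times D}$ let $\bY(\bW)=\boldsymbol\sigma(\bW\bX)$, where the softmax $\boldsymbol\sigma$ acts on each column. An MLE is a minimizer $\widehat\bW$ of
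\[
L(\bW)=-\sum_{n=1}^N\sum_{i=1}^C t_i^{(n)}\log y_i^{(n)} .
\]
We may restrict $\bW$ to the space $Z$ of matrices with column sums $0$. Exponentials and logarithms of arrays are taken entrywise, and $\norm{\cdot}_\infty$ is the largest absolute value of an entry.

Most of our work concerns the more general problem
\begin{equation}\label{eq:general}
\text{minimize}\quad F(w)=q(w)+\sum_{j=1}^M e^{z_j(w)}\quad\text{over}\quad P=\{w\in\R^d: Aw\ge b\}.
\end{equation}
Here $A$ has $m$ rows, the $z_j$ are affine functions, and $q$ is a convex quadratic, possibly linear.

\begin{definition}[Cost]
An \emph{operation} is one of $+,-,\times,/,\exp,\log$, or a comparison, applied to real numbers. The \emph{cost} of a procedure is the number of operations plus the number of linear programs it solves. These programs must have size polynomial in the dimensions of the input. A \emph{polynomial cost} is one bounded by a polynomial in the dimensions alone.
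\end{definition}

Square roots are available through $\exp$ and $\log$. Logarithms are natural here, since already for one softly labelled sample the MLE involves logarithms of the labels. The lengths of the numbers play no role until Section~\ref{sec:bits}. We collect some background facts.

\begin{enumerate}
\item By \cite{openai,lp50}, a linear program with real coefficients can be solved deterministically with a number of arithmetic operations and comparisons polynomial in its numbers of variables and constraints. We use these recent preprints only to convert bounds on cost into bounds on operations.

\item A convex quadratic that is bounded below on a nonempty polyhedron attains its minimum there \cite{frank}. A minimizer can be found at polynomial cost. This is only a tool for us, and a proof is included in the appendix (Lemma~\ref{lem:qp}).

\item Let $w^*$ solve \eqref{eq:general}, and put $z_j^*=z_j(w^*)$ and $\mu_j=e^{z_j^*}$. The convex function $q+\sum_j\mu_jz_j$ has the same gradient as $F$ at $w^*$, so $w^*$ minimizes it on $P$. Since $e^r-1-r\ge(e^{r/2}-1)^2$ for all real $r$, it follows that
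\begin{equation}\label{eq:growth}
F(w)-F(w^*)\ \ge\ \sum_{j=1}^M\left(e^{z_j(w)/2}-\sqrt{\mu_j}\right)^2\qquad(w\in P).
\end{equation}
In particular $z^*$ does not depend on the choice of $w^*$.

\item Let $\V\subseteq\R^M$ be a subspace and let $s\in\R^M$ be positive. Write $\Pi_s$ for the projection onto $\V$ that is orthogonal for the product $\sum_js_jv_jv_j'$, and put
\[
\chi(\V)=\sup_{s>0}\norm{\Pi_s}_{\infty\to\infty}.
\]
Let the columns of $V$ be a basis of $\V$. Then $\Pi_s$ is a convex combination of the maps $v\mapsto VV_I^{-1}v_I$, where $I$ ranges over the sets of rows for which $V_I$ is invertible \cite{bental}. Hence $\chi(\V)$ is finite (see also \cite{stewart}). For rational $V$, Cramer's rule bounds $\log\chi(\V)$ by a polynomial in the bit length of $V$.
\end{enumerate}

We address two questions:
\begin{enumerate}
\item Can the MLE be computed at a cost that does not depend on the data (Sections~\ref{sec:one}--\ref{sec:main})?
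\item Can its digits be computed in polynomial time on a Turing machine (Section~\ref{sec:bits})?
\end{enumerate}
Throughout, the accuracy parameters $\varepsilon$ and $\delta$ lie in $(0,1/16]$.

\section{Existence of the MLE}

We first put the likelihood in the form \eqref{eq:general}, using the multinomial--Poisson transformation \cite{baker}. Identify $\R^{C\times N}$ with $\R^M$, where $M=CN$, and define
\begin{equation}\label{eq:poisson}
\V_\bX=\{\bW\bX+\ones u^\intercal:\ \bW\in\R^{C\times D},\ u\in\R^N\},\qquad
f(z)=\sum_{j=1}^Me^{z_j}-\langle\bT,z\rangle .
\end{equation}
For fixed $\bW$, the minimum of $f(\bW\bX+\ones u^\intercal)$ over $u$ is attained at $z=\log\bY(\bW)$ and equals $N+L(\bW)$. Thus an MLE exists exactly when $f$ has a minimizer $\widehat z$ on $\V_\bX$, and then $\widehat z=\log\bY(\widehat\bW)$.

The next criterion is classical for log-linear models \cite{haberman}. It says that the MLE exists exactly when the labels can be made positive without changing the likelihood.

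\begin{lemma}\label{lem:exist}
An MLE exists if and only if there is an entrywise positive matrix $\bS$ with
\begin{equation}\label{eq:moments}
\ones^\intercal\bS=\ones^\intercal,\qquad \bS\bX^\intercal=\bT\bX^\intercal .
\end{equation}
This can be decided by one linear program.
\end{lemma}

\begin{proof}
Equations \eqref{eq:moments} say that $\bS-\bT\perp\V_\bX$. If $\widehat z$ exists, then $\bS=e^{\widehat z}$ satisfies them. Conversely, they give $f(z)=\sum_j(e^{z_j}-S_jz_j)$ on $\V_\bX$, and this tends to infinity with $\norm{z}_\infty$ when $\bS>0$. For the last claim, maximize the smallest entry of $\bS$ subject to \eqref{eq:moments}.
\end{proof}

For two classes and hard labels, the criterion asks whether the signed samples have a linear dependence with strictly positive coefficients. The signed samples are arbitrary vectors, so linear feasibility is an unavoidable part of the problem.

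\section{Convergence rate under gradient descent}

If the Hessian at the MLE has condition number $K$, the best local contraction factor of gradient descent with a fixed step is $(K-1)/(K+1)$. The following example shows how large $K$ can be.

\begin{lemma}\label{lem:example}
For every integer $B\ge2$ there is a dataset with $C=D=2$, $N=5$ and bit length $O(\log B)$ such that the MLE exists, is unique in $Z$, and has $K\ge4^{B-1}$ on $Z$. Moreover, some $\bW\in Z$ has $L(\bW)-L(\widehat\bW)\le2^{1-B}$ and $\norm{\bW-\widehat\bW}_\infty\ge B/3$.
\end{lemma}

\begin{proof}
Put $(1,0),(1,0),(B,1),(3B,-1)$ in the first class and $(1,0)$ in the second. Let the rows of $\bW$ be $w/2$ and $-w/2$, and let $\ell(r)=\log(1+e^{-r})$. Then
\[
L=2\ell(w_1)+\ell(-w_1)+\ell(Bw_1+w_2)+\ell(3Bw_1-w_2).
\]
For fixed $w_1$ the unique best choice is $w_2=Bw_1$. The resulting strictly convex function of $w_1$ has derivative
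\[
\frac{3}{1+e^{-w_1}}-2-\frac{4B}{1+e^{2Bw_1}},
\]
which is negative at $\log2$ and positive at $1$. Hence $\log2<\widehat w_1<1$. At the minimum we have $\partial_1^2L\ge3\ell''(1)>1/2$ and $\partial_2^2L=2\ell''(2B\widehat w_1)\le2\cdot4^{-B}$, which bounds $K$. For the last claim take $w=(\widehat w_1,0)$ and use $0<\ell(r)\le e^{-r}$.
\end{proof}

So $K$ can be doubly exponential in the input length. Also, the loss may have to be minimized to exponentially many digits before one digit of the MLE is guaranteed.

\section{Minimization with one nonlinear term}\label{sec:one}

We begin with the simplest case, the minimization of $q+e^t$ or $q+t^2/2$ for one affine function $t$. We only ask for the derivative $\widehat s$ of the last term at the optimum, up to a constant factor. Plain bisection takes a number of steps that depends on the data. We avoid this by moving each endpoint to a breakpoint of a parametric program.

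\begin{lemma}\label{lem:search}
Let $q$ be a convex quadratic, $t$ an affine function, and $P=\{Aw\ge b\}$. Let $\psi(s)=\log s$, or else let $\psi(s)=s$ and assume $t>0$ on $P$. Suppose that for some unknown $\widehat s>0$ a minimizer $\widehat w$ of $q+\widehat st$ on $P$ satisfies $t(\widehat w)=\psi(\widehat s)$. Then a number in $[\widehat s,4\widehat s]$ can be found at polynomial cost, together with polynomially many minimizations of functions $q+st$ over polyhedra with at most $m+2$ inequalities.
\end{lemma}

\begin{proof}
If $w$ and $w'$ minimize $q+st$ and $q+s't$, then adding the two optimality inequalities gives $(s-s')(t(w)-t(w'))\le0$. Taking $s'=\widehat s$ shows that $\psi(\widehat s)$ lies between $\psi(s)$ and $t(w)$. In particular,
\begin{equation}\label{eq:side}
t(w)\ge\psi(s)\ \Longrightarrow\ s\le\widehat s,\qquad\quad
t(w)\le\psi(s)\ \Longrightarrow\ s\ge\widehat s .
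\end{equation}

The conditions
\begin{equation}\label{eq:dual}
\nabla q(w)+s\nabla t=A^\intercal\lambda,\qquad\lambda\ge0
\end{equation}
are linear in $(w,\lambda,s)$. They can be met with $s=\widehat s$, and they imply that $q+st$ is bounded below on $P$. Maximizing $\min(s,1)$ subject to them gives $s_0>0$ such that $q+s_0t$ has a minimizer $w_0$ on $P$. The positive numbers $s_0$ and $\psi^{-1}(t(w_0))$ are the endpoints of an interval $[l,u]$ containing $\widehat s$.

Add the constraints $\psi(l)\le t\le\psi(u)$ to $P$, once and for all. The hypothesis on $\widehat w$ still holds, and now $q+st$ has a minimizer for every $s$. Let $\xi$ be the list of all coefficients of this problem, together with the initial $l$ and $u$.

While $u/l>4$, do the following. Minimize $q+\sqrt{lu}\,t$, and let $I$ be the set of constraints that are tight at the minimizer found. Consider the polyhedron of triples $(w,\lambda,s)$ satisfying \eqref{eq:dual} and
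\[
Aw\ge b,\qquad (Aw-b)_i=0\ \ (i\in I),\qquad\lambda_i=0\ \ (i\notin I).
\]
In every such triple, $w$ minimizes $q+st$ on $P$. The values of $s$ that occur form a closed interval $J$ containing $\sqrt{lu}$. Two linear programs give $[l',u']=J\cap[l,u]$ and minimizers $w_{l'},w_{u'}$ for its endpoints. There are three cases.
\begin{enumerate}
\item If $t(w_{u'})\ge\psi(u')$, replace $l$ by $u'$.
\item Otherwise, if $t(w_{l'})\le\psi(l')$, replace $u$ by $l'$.
\item Otherwise we finish, as follows. (When $l'=u'$ we take $w_{l'}=w_{u'}$, so in this case $l'<u'$.) Linear interpolation gives minimizers for all $s\in[l',u']$, on which $t=t_0-t_1s$ with $t_1\ge0$. This line meets $\psi$ in $(l',u')$, and by \eqref{eq:side} it does so at $\widehat s$. If $\psi(s)=s$ or $t_1=0$, we solve for $\widehat s$ exactly. In the remaining case $x=t_1\widehat s$ solves $x+\log x=c$, where $c=t_0+\log t_1$. If $c\ge1$, then $c/2\le x\le c$ and we return $c/t_1$. If $c<1$, then $e^{c-1}\le x\le e^c$ and we return $e^c/t_1$.
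\end{enumerate}
By \eqref{eq:side} the interval $[l,u]$ always contains $\widehat s$. If the loop ends with $u/l\le4$, we return $u$.

It remains to count the iterations. Each one that does not finish replaces $u/l$ by at most its square root. By Cramer's rule, a finite endpoint of $J$ is a ratio of two determinants of polynomial order whose entries are $0$, $\pm1$ or $\pm\xi_i$. Thus every value of $u/l$ is a ratio of two integer polynomials in $\xi$, of polynomial degree and with absolute coefficient sums at most $2^{\poly}$. Apply Lemma~\ref{lem:scales} (appendix) to the values exceeding $4$, in reverse order. It shows that there are polynomially many.
\end{proof}

When $q$ is linear, the minimizations in Lemma~\ref{lem:search} are linear programs. The proof of Lemma~\ref{lem:qp} uses only this case. Combining the two lemmas, the search has polynomial cost for every $q$.

\section{Locating the largest term}\label{sec:largest}

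In this section we assume that \eqref{eq:general} has a solution, and we write $v_j=\sqrt{\mu_j}$. These are convenient coordinates because \eqref{eq:growth} contains no constant that depends on the data.

\begin{definition}[Approximation]
An \emph{approximation of radius $\rho$} is a vector $u\ge0$, together with a known number $\rho>0$, such that $|u_j-v_j|\le\rho$ for all $j$.
\end{definition}

\begin{definition}[Upper model]
An \emph{upper model} of term $j$ with error $\eta_j$ is a convex function $g_j$ on a closed interval containing $z_j^*$, such that $g_j\ge\exp$ on this interval and $g_j(z_j^*)\le\mu_j+\eta_j$. It must be quadratic, or piecewise linear with polynomially many pieces.
\end{definition}

Suppose we have upper models of all terms. Minimize $q+\sum_jg_j(z_j)$ on $P$, with each $z_j$ confined to its interval. After adding a variable for each piecewise linear model, this is a convex quadratic program. It is bounded below by $F(w^*)$, and $w^*$ is feasible. Its solution $w$ therefore satisfies $F(w)\le F(w^*)+\sum_j\eta_j$. By \eqref{eq:growth},
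\begin{equation}\label{eq:model}
u_j=e^{z_j(w)/2}\quad\text{is an approximation of radius}\quad\Big(\sum_j\eta_j\Big)^{1/2}.
\end{equation}

\begin{lemma}[Short step]\label{lem:short}
The radius of an approximation can be halved at polynomial cost.
\end{lemma}

\begin{proof}
Put $h=\rho/\sqrt{8M}$. For term $j$ take the grid $x_k=\max(u_j-\rho,h)+kh$, where $0\le k\le\lceil2\rho/h\rceil$. Let $g_j$ interpolate $\exp$ linearly between the points $2\log x_k$, and let it be constant to the left of the first. It is convex, it dominates $\exp$, and its domain contains $z_j^*$. Since $x_k\ge h$, the interpolation error on one segment is at most
\[
\tfrac18\big(2\log(1+h/x_k)\big)^2(x_k+h)^2\le2h^2 .
\]
If $z_j^*$ lies to the left of the grid, then $x_0=h$ and the error is at most $h^2$. Now \eqref{eq:model} gives the radius $(2Mh^2)^{1/2}=\rho/2$.
\end{proof}

The next step makes much faster progress when $\rho$ is far from all the $v_j$.

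\begin{lemma}[Long step]\label{lem:long}
There is a number $\Lambda=2^{O(M)}$, with $\Lambda\ge5$, for which the following can be done at polynomial cost.
\begin{enumerate}
\item Find an approximation of radius at most $\Lambda\max_jv_j$.
\item Given an approximation of radius $\rho$, find another, of radius $\rho'$, with the following property. Let $v_+$ be the smallest $v_j$ exceeding $\rho$, and let $v_-$ be the largest $v_j$ not exceeding $\rho$, or $0$ if there is none. If $v_+$ exists and $v_+\ge5\rho$, then
\[
\rho'\le\Lambda\max\left\{\rho\sqrt{\rho/v_+},\ v_-\right\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=\emptyset$ for the first claim, and $H=\{j:u_j\ge4\rho\}$ for the second. For $j\in H$ put $a_j=2\log u_j$ and $r_j=3\rho/u_j\le3/4$. Since $|\log(1+x)|\le\frac43|x|$ for $|x|\le\frac14$, we have $|z_j^*-a_j|\le r_j$. By Taylor's theorem,
\[
g_j(a_j+r)=u_j^2\left(1+r+\tfrac12r^2+\tfrac12r_j^3\right),\qquad|r|\le r_j,
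\]
is an upper model with error $u_j^2r_j^3=27\rho^3/u_j$. Let $E$ be the sum of these errors. Let $\widetilde q=q+\sum_{j\in H}g_j(z_j)$, and let $\widetilde P$ be $P$ with the constraints $|z_j-a_j|\le r_j$, $j\in H$, added.

Suppose that some term lies outside $H$, and let $\bar\mu=\max_{j\notin H}\mu_j$. We need an upper bound on $\bar\mu$. Consider the problem
\[
\text{minimize}\quad\widetilde q(w)+e^t\quad\text{subject to}\quad w\in\widetilde P,\quad z_j(w)\le t\ \ (j\notin H).
\]
On this polyhedron, $\widetilde q+t\sum_{j\notin H}\mu_j$ is at least $q+\sum_j\mu_jz_j$ plus a constant, so it is bounded below. By Lemma~\ref{lem:attain} the problem has a solution $(\widehat w,\widehat t\,)$. This point also minimizes $\widetilde q+\widehat st$, where $\widehat s=e^{\widehat t}$. Lemma~\ref{lem:search} therefore gives a number $s\in[\widehat s,4\widehat s]$.

Put $x=\log\bar\mu-\widehat t$. The point $(w^*,\log\bar\mu)$ is feasible, so $\widetilde q(\widehat w)-\widetilde q(w^*)\le\widehat sx$. On the other hand,
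\[
\widetilde q(w^*)+\bar\mu\le F(w^*)+E\le F(\widehat w)+E\le\widetilde q(\widehat w)+M\widehat s+E .
\]
Together these give
\[
e^x-x\le M+E/\widehat s .
\]
Since $e^x-x\ge e^x/2$, we obtain $\bar\mu\le U:=2(Ms+E)$. Since $e^x-x\ge-x$, we also obtain that $\widehat s\le E$ or $\widehat s\le e^{M+1}\bar\mu$.

For $j\notin H$, the constant $U$ on $(-\infty,\log U]$ is now an upper model with error $U$. By \eqref{eq:model} we get an approximation with
\[
\rho'^2=E+MU\le11M^2\left(E+e^{M+1}\bar\mu\right).
\]
If $H$ contains all the terms, then $\rho'^2=E$, and the same bound holds with $\bar\mu=0$.

In the first claim, $E=0$ and $\bar\mu=\max_jv_j^2$. In the second, $v_+\ge5\rho$ implies that $H=\{j:v_j>\rho\}$ and that $u_j\ge\frac45v_+$ on $H$. Hence $\bar\mu=v_-^2$ and $E\le34M\rho^3/v_+$. Both claims follow.
\end{proof}

\begin{corollary}\label{cor:top}
At cost $\poly(d,m,M)\log\log(1/\delta)$ one can find an index $i$ and a number $a$ such that
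\[
|z_i^*-a|\le\delta\qquad\text{and}\qquad z_j^*\le a+\delta\quad\text{for all }j .
\]
\end{corollary}

\begin{proof}
Start with the first part of Lemma~\ref{lem:long}. In each round take a long step, keep whichever of the old and new approximations has the smaller radius, and then take a short step. Stop when $\rho\le\frac\delta3\max_ju_j$. Return an index $i$ maximizing $u_i$, and $a=2\log u_i$. Then $|v_i/u_i-1|\le\delta/3$ and $v_j\le(1+\delta/3)u_i$ for all $j$, which gives both inequalities.

We count the rounds. Let $v_{\max}=\max_jv_j$. Each round at least halves $\rho$, so $O(M)$ rounds begin with $\rho\ge v_{\max}$. The stopping test holds once $\rho\le\delta v_{\max}/6$.

Fix consecutive values $v_-<v_+$ in $\{0,v_1,\dots,v_M\}$, and consider the rounds that begin with $v_-\le\rho<v_+$. In these rounds $x=\log(v_+/\rho)$ is at most $\log(6/\delta)$. Because of the halving, only $O(M)$ of them have $x<4\log\Lambda$ or $\rho\le\Lambda v_-$. In any other round the bound of Lemma~\ref{lem:long} applies. Either the radius falls to at most $\Lambda v_-$, which happens once, or $x$ increases to at least
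\[
\tfrac32x-\log\Lambda\ge\tfrac54x .
\]
The latter happens $O(\log\log(1/\delta))$ times. There are at most $M$ pairs $(v_-,v_+)$, so the total number of rounds is $O(M^2+M\log\log(1/\delta))$.
\end{proof}

\section{Bounds on the number of operations}\label{sec:main}

We now remove the exponential terms one at a time. Replacing the largest term by its Taylor polynomial may change the optimal values of much smaller terms by enormous factors. This does no harm, because those terms have not yet been approximated. What we must show is that later replacements hardly move the terms already treated.

\begin{theorem}[Sums of exponentials]\label{thm:general}
Suppose that \eqref{eq:general} has a solution. At cost
\[
\poly(d,m,M)\,\log\log(1/\varepsilon)
\]
a deterministic algorithm finds $w\in P$ and numbers $\theta_j\in[e^{-\varepsilon},1]$ such that $w$ is an exact minimizer of $q+\sum_j\theta_je^{z_j}$ on $P$. With the algorithm of \cite{openai,lp50}, a bound of the same form holds for the total number of operations.
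\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/(3M)$ and $F_0=F$. For $k=1,\dots,M$, apply Corollary~\ref{cor:top} to $F_{k-1}$. Renumber the remaining exponential terms so that the index returned is $k$, and call the number returned $a_k$. Obtain $F_k$ from $F_{k-1}$ by replacing $e^{z_k}$ with $\varphi_k(z_k)$, where
\[
\varphi_k(a_k+r)=e^{a_k}\left(1+r+\tfrac12r^2\right),\qquad r\in\R .
\]
Then $F_k$ again has the form \eqref{eq:general}, with one exponential fewer. It attains its minimum on $P$ by Lemma~\ref{lem:attain}, applied with the optimal values $\mu_j>0$ of the exponential terms of $F_{k-1}$. The last function $F_M$ is quadratic. We minimize it by Lemma~\ref{lem:qp} and return the minimizer. The cost is as claimed.

Let $w^{(k)}$ minimize $F_k$, and put $z_j^{(k)}=z_j(w^{(k)})$. Fix $k\ge1$ and write $\Delta_j=z_j^{(k)}-z_j^{(k-1)}$. The first-order optimality conditions give
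\[
\left\langle\nabla F_k(w^{(k)})-\nabla F_{k-1}(w^{(k-1)}),\ w^{(k)}-w^{(k-1)}\right\rangle\le0 .
\]
The contribution of $q$ to the left side is nonnegative. Dropping it, and using $|z_k^{(k-1)}-a_k|\le\delta$, we get
\[
\sum_{j\le k}e^{a_j}\Delta_j^2+\sum_{j>k}\Big(e^{z_j^{(k)}}-e^{z_j^{(k-1)}}\Big)\Delta_j
\ \le\ \Big(e^{z_k^{(k-1)}}-\varphi_k'\big(z_k^{(k-1)}\big)\Big)\Delta_k\ \le\ e^{a_k}\delta^2|\Delta_k| .
\]
All summands on the left are nonnegative. The one with $j=k$ shows that $|\Delta_k|\le\delta^2$. Hence every summand is at most $e^{a_k}\delta^4$.

For $j>k$ we know that $z_j^{(k-1)}\le a_k+\delta$. If $z_j^{(k)}$ exceeded $a_k+2\delta$, the $j$th summand would exceed $e^{a_k}\delta^2$, which is impossible. Therefore $a_{k+1}\le a_k+3\delta$ for every $k<M$. It follows that $a_k\le a_j+1$ whenever $j\le k$. For such $j$ we conclude that
\[
|\Delta_j|\le e^{(a_k-a_j)/2}\delta^2\le2\delta^2 .
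\]
Summing over the stages $k\ge j$, the number $r_j=z_j^{(M)}-a_j$ satisfies $|r_j|\le\delta+2M\delta^2\le2\delta$.

Set $\theta_j=(1+r_j)e^{-r_j}$. Then $0\ge\log\theta_j\ge-r_j^2\ge-\varepsilon$, and $\varphi_j'(z_j^{(M)})=\theta_j\exp z_j^{(M)}$. Thus the convex functions $F_M$ and $q+\sum_j\theta_je^{z_j}$ have the same gradient at $w^{(M)}$. Since this point minimizes the first on $P$, it minimizes the second.
\end{proof}

To pass from the perturbed problem to the original one, we use an estimate of Newton--Kantorovich type whose hypothesis the algorithm can check.

\begin{lemma}\label{lem:forward}
Let $\V\neq\{0\}$ be a subspace of $\R^M$, let $s>0$, and let $\kappa=\norm{\Pi_s}_{\infty\to\infty}$. Suppose that $\norm{z-\log s}_\infty\le\delta$ and $9\kappa^2\delta\le1$. Then there is $v\in\V$ with $\norm v_\infty\le2\kappa\delta$ and $e^{z+v}-s\perp\V$.
\end{lemma}

\begin{proof}
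Put $\eta=z-\log s$, and note that $\kappa\ge1$. If $\norm v_\infty\le2\kappa\delta$, then $\norm{\eta+v}_\infty\le3\kappa\delta\le1$. Hence
\[
\norm{e^{\eta+v}-\ones-v}_\infty\le\delta+(3\kappa\delta)^2\le2\delta .
\]
So $v\mapsto-\Pi_s(e^{\eta+v}-\ones-v)$ maps the ball of radius $2\kappa\delta$ in $\V$ into itself. By Brouwer's theorem it has a fixed point. At that point $\Pi_s(e^{\eta+v}-\ones)=0$, which is the required orthogonality.
\end{proof}

\begin{theorem}[Computation of the MLE]\label{thm:logistic}
Let $\bX$ be any real data matrix and $\bT$ any label matrix. One linear program decides whether an MLE exists. If it does, the following hold.
\begin{enumerate}
\item At cost $\poly(N,D,C)\log\log(1/\varepsilon)$ one can find $\bW\in Z$ and a positive matrix $\bS$ satisfying \eqref{eq:moments} exactly, such that
\[
\norm{\log\bS-\log\bY(\bW)}_\infty\le\varepsilon .
\]
Consequently $\bW$ is an exact MLE for the model $\boldsymbol\sigma(\bW\bX+\mathbf O)$ with a fixed offset satisfying $\norm{\mathbf O}_\infty\le\varepsilon$.
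\item Let $\chi=\chi(\V_\bX)$. At cost $\poly(N,D,C)\log\log(\chi/\varepsilon)$, and without knowing $\chi$, one can find $\bW\in Z$ such that every MLE $\widehat\bW\in Z$ satisfies
\[
\norm{(\bW-\widehat\bW)\bX}_\infty\le\varepsilon,\qquad\norm{\log\bY(\bW)-\log\bY(\widehat\bW)}_\infty\le\varepsilon .
\]
\end{enumerate}
With the algorithm of \cite{openai,lp50}, bounds of the same form hold for the total number of operations.
\end{theorem}

\begin{proof}
Existence is decided by Lemma~\ref{lem:exist}. Apply Theorem~\ref{thm:general}, with an accuracy $\delta$, to $f(\bW\bX+\ones u^\intercal)$. We obtain $z=\bW\bX+\ones u^\intercal$ and factors $\theta_j$. By changing $u$ we may take $\bW\in Z$. Put $S_j=\theta_je^{z_j}$. Optimality says that $\bS-\bT\perp\V_\bX$, which is \eqref{eq:moments}. Also $\norm{z-\log\bS}_\infty\le\delta$.

The map $z\mapsto\log\boldsymbol\sigma(z)$ is $2$-Lipschitz for $\norm\cdot_\infty$. It sends $z$ to $\log\bY(\bW)$, and it fixes $\log\bS$. So $\delta=\varepsilon/2$ gives the inequality in the first claim. For $\mathbf O=\log\bS-\log\bY(\bW)$ we have $\boldsymbol\sigma(\bW\bX+\mathbf O)=\bS$. The loss with this offset thus has gradient $(\bS-\bT)\bX^\intercal=0$ at $\bW$.

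For the second claim, run the same procedure with $\delta=2^{-2^k}$ for $k=2,4,8,\dots$. After each run compute $\kappa=\norm{\Pi_\bS}_{\infty\to\infty}$. Stop when $9\kappa^2\delta\le1$ and $4\kappa\delta\le\varepsilon$. Since $\kappa\le\chi$, this happens with $k=O(\log\log(\chi/\varepsilon))$, and the bounds on the costs of the runs form a geometric series. The point $z+v$ of Lemma~\ref{lem:forward} is a critical point of $f$ on $\V_\bX$, so it is $\widehat z$. Hence $\norm{z-\widehat z}_\infty\le\varepsilon/2$. Subtracting column means gives the first inequality, and applying $\log\boldsymbol\sigma$ gives the second.
\end{proof}

The number $\chi$ depends only on $C$ and the row space of $\bX$. It does not involve the labels, the size of the MLE, or the smallest fitted probability. For rational $\bX$, the factor $\log\log\chi$ is logarithmic in the bit length of the input.

A ridge penalty can be included in $q$, and a lasso penalty or linear constraints can be included in $q$ and $P$. So whenever such a penalized estimate exists, Theorem~\ref{thm:general} computes it exactly for offsets of size at most $\varepsilon$. Poisson regression and log-linear models also have the form \eqref{eq:general}. In the following application the dependence on $\chi$ disappears.

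\begin{corollary}[Matrix scaling]
Suppose that a nonzero nonnegative $n\times n$ matrix $(K_{ij})$ can be scaled by positive row and column factors to have row sums $r_i$ and column sums $c_j$. Then every entry of the scaled matrix can be found to within a factor $e^{\varepsilon}$ at cost $\poly(n)\log\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} to $\sum_{K_{ij}>0}K_{ij}e^{x_i+y_j}-\sum_ir_ix_i-\sum_jc_jy_j$. The space $\V$ of vectors $(x_i+y_j)_{K_{ij}>0}$ has a totally unimodular basis matrix, so $\chi(\V)\le2n$. Use the accuracy $\varepsilon/(36n^2)$ and Lemma~\ref{lem:forward}.
\end{proof}

\section{Bounds on bit complexity}\label{sec:bits}

The algorithm above cannot be run directly on binary fractions, since by Lemma~\ref{lem:example} the numbers $e^{a_k}$ may need exponentially many digits. For rational data, however, we can afford a dependence on $\log\chi$. This allows us to fix the largest coordinate by an equation. The result below does not use \cite{openai,lp50}.

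We use the following consequence of the ellipsoid method \cite[Section 4.3]{gls}. If a convex function can be evaluated to any accuracy in polynomial time, then it can be minimized over a given rational ball, to additive accuracy $\eta$, in time polynomial in the input length and $\log(1/\eta)$.

\begin{theorem}[Digits of the MLE]\label{thm:bits}
Let $\bX$ and $\bT$ be rational, and let $k\ge1$. In time polynomial in their bit length and in $k$, a Turing machine can decide whether an MLE exists and, if so, find a rational $\bW$ with $\norm{\bW-\widehat\bW}_\infty\le2^{-k}$. Here $\widehat\bW$ is the MLE of least Frobenius norm.
\end{theorem}

\begin{proof}
The linear program of Lemma~\ref{lem:exist} decides existence and gives a positive rational $\bS$ of polynomial length. We have $\widehat\bW=(\mathbf I-\frac1C\ones\ones^\intercal)\,\widehat z\,\bX^+$, where the pseudoinverse $\bX^+$ is computable in polynomial time. It therefore suffices to approximate $\widehat z$ to a given accuracy $\eta\le1/2$ in time polynomial in the input length and $\log(1/\eta)$.

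For a set $H$ of indices let $\V_H=\{v\in\V_\bX:v_j=0\text{ for }j\in H\}$. By Cramer's rule we can compute a number $\Xi$ of polynomial length with three properties: every $\V_H$ has an integer basis with entries bounded by $\Xi$; $\chi(\V_H)\le\Xi$ for every $H$; and the entries of $\bT$ have a common denominator at most $\Xi$.

Let $\zeta_H(y)$ be the minimizer of $f$ on $y+\V_H$. It exists for every $y\in\R^M$, as in Lemma~\ref{lem:exist}, and it is characterized by $e^{\zeta_H(y)}-\bT\perp\V_H$. By the implicit function theorem, its derivative is $I-\Pi_s$, where $\Pi_s$ projects onto $\V_H$ with weights $s=e^{\zeta_H(y)}$. Hence
\begin{equation}\label{eq:lip}
\norm{\zeta_H(y)-\zeta_H(y')}_\infty\le(1+\Xi)\norm{y-y'}_\infty .
\end{equation}
Since $\zeta_\emptyset(0)=\widehat z$ and $\zeta_\emptyset(\log\bS)=\log\bS$, this gives a computable bound of polynomial length on $\norm{\widehat z}_\infty$.

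Let $\delta\le1/16$ be the largest power of $2$ with $M(1+\Xi)\Xi\delta\le\eta$. We maintain a set $H$ and a rational affine space $\mathcal A$ parallel to $\V_H$, starting from $H=\emptyset$ and $\mathcal A=\V_\bX$. Let $z^\circ$ be the minimizer of $f$ on $\mathcal A$. A stage first adds to $H$ all coordinates that vanish on $\V_H$. If some index remains outside $H$, the stage finds $i\notin H$ and a multiple $a$ of $\delta$ with $|z_i^\circ-a|\le\delta$, as described below. It then imposes $z_i=a$ and adds $i$ to $H$.

Take an integer basis vector $v$ of the old $\V_H$ with $v_i\ne0$. The new affine space is
\[
z^\circ+\frac{a-z_i^\circ}{v_i}\,v+\V_{H\cup\{i\}},
\]
while $z^\circ=\zeta_{H\cup\{i\}}(z^\circ)$. By \eqref{eq:lip} the minimizer moves by at most $(1+\Xi)\Xi\delta$. After at most $M$ stages, $\mathcal A$ is a single rational point within $\eta$ of $\widehat z$. Throughout, the equations defining $\mathcal A$ have polynomial length. Also $z^\circ\le1/2$ entrywise, because $\widehat z\le0$.

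It remains to find $i$ and $a$. Let $\bar\mu=\max_{j\notin H}e^{z_j^\circ}$. It suffices to find $z\in\mathcal A$ with
\[
f(z)-f(z^\circ)\le\delta^2\bar\mu/100 .
\]
Indeed, let $i\notin H$ maximize $z_i$. Then \eqref{eq:growth} gives $|e^{(z_i^\circ-z_i)/2}-1|\le\delta/9$, so $|z_i-z_i^\circ|\le\delta/3$, and we round $z_i$. There are two cases.
\begin{enumerate}
\item If $\bT\perp\V_H$, then $f=\sum_{j\notin H}e^{z_j}+\text{const}$ on $\mathcal A$. We minimize $\log\sum_{j\notin H}e^{z_j}$ to additive accuracy $\delta^2/(200M)$.
\item Otherwise some integer basis vector $v$ has $|\langle\bT,v\rangle|\ge1/\Xi$. Since $\langle e^{z^\circ},v\rangle=\langle\bT,v\rangle$, we get $\bar\mu\ge1/(M\Xi^2)$. For $r>1$, replace $e^r$ in $f$ by its tangent at $1$. We minimize the resulting function to accuracy $\delta^2/(100M\Xi^2)$. Its minimizer is still $z^\circ$. A coordinate above $1$ would raise its value by at least $e-\frac32e^{1/2}>\frac15$, so it agrees with $f$ at the point found.
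\end{enumerate}
In both cases the function is convex and can be evaluated to any accuracy in polynomial time. Its minimizer lies in a known ball whose radius has polynomial length, so the ellipsoid method applies.
\end{proof}

\appendix
\section*{Appendix: some technical lemmas}

The first lemma guarantees that our auxiliary problems have solutions.

\begin{lemma}[Attainment]\label{lem:attain}
Let $P$ be a nonempty polyhedron, $q$ a convex quadratic, $z_j$ affine functions, and $\varphi_j:\R\to\R$ continuous functions. Suppose there are numbers $\mu_j$ such that $q+\sum_j\mu_jz_j$ is bounded below on $P$ and $\varphi_j(r)-\mu_jr\to\infty$ as $|r|\to\infty$. Then $q+\sum_j\varphi_j(z_j)$ attains its minimum on $P$.
\end{lemma}

\begin{proof}
Write $q_0=q+\sum_j\mu_jz_j=\frac12\norm{Gw}_2^2+c^\intercal w+\text{const}$. It has a minimizer $w_0$ on $P$, and $q_0(w)-q_0(w_0)\ge\frac12\norm{G(w-w_0)}_2^2$ on $P$. The objective is a continuous function of $(Gw,c^\intercal w,z(w))$, which ranges over a polyhedron and hence over a closed set. On a sublevel set, $z$ and $q_0$ are bounded. Then so are $Gw$ and $c^\intercal w$, and compactness gives a minimizer.
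\end{proof}

The next lemma says that rational functions of low complexity, evaluated at one point, have few doubly exponential orders of magnitude. The proof is a pigeonhole argument of the kind used for Siegel's lemma.

\begin{lemma}[Few scales]\label{lem:scales}
Let $\xi\in\R^\nu$. For $1\le j\le k$ let $R_j=|P_j(\xi)/Q_j(\xi)|$, where $Q_j(\xi)\ne0$. Assume that $P_j,Q_j$ are integer polynomials of degree at most $g$, with absolute coefficient sums at most $2^h$, where $g,h\ge1$. If $R_1\ge2$ and $R_{j+1}\ge R_j^2$ for all $j<k$, then $k=O(\nu\log(2\nu gh))$.
\end{lemma}

\begin{proof}
By induction, $R_j\ge2\prod_{i<j}R_i$. For $I\subseteq\{1,\dots,k\}$ put $\Phi_I=\prod_{j\in I}P_j\prod_{j\notin I}Q_j$. Then $|\Phi_I(\xi)|=|\Phi_\emptyset(\xi)|\prod_{j\in I}R_j$. Any two of these $2^k$ positive numbers differ by a factor of at least $2$, so each exceeds the sum of all smaller ones.

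It follows that the $2^{2^k}$ subset sums of the polynomials $\Phi_I$ take distinct values at $\xi$, and so are distinct polynomials. Each has degree at most $kg$ and integer coefficients of size at most $2^{k+kh}$. Counting such polynomials gives $2^k\le(kg+1)^\nu(k+kh+2)$, which implies the claim.
\end{proof}

Finally we solve the quadratic subproblems. The method keeps a list of guesses about which slacks and multipliers are large at the optimum. Each round either refutes a guess or adds a correct one.

\begin{lemma}[Quadratic programs]\label{lem:qp}
A convex quadratic that is bounded below on a nonempty polyhedron can be minimized at polynomial cost.
\end{lemma}

\begin{proof}
Write $q(w)=\frac12\norm{Gw}_2^2+c^\intercal w$ with $G\in\R^{d\times d}$, and assume $m,d\ge1$. Define
\[
\mathcal P=\{p=(w,x,y):\ x=Aw-b\ge0,\ \ y\ge0,\ \ \nabla q(w)=A^\intercal y\},\qquad h(p)=x^\intercal y .
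\]
By the optimality conditions, some $p^*\in\mathcal P$ has $h(p^*)=0$, and any such point solves the problem. We fix $p^*$ for the analysis.

Denote the $2m$ coordinates of $(x,y)$ by $p_j$, and let $j\mapsto\bar\jmath$ exchange the indices of $x_i$ and $y_i$. Put $\Gamma p=Gw$. Let $\mathcal L$ be the linear space defined by $x=Aw$ and $G^\intercal Gw=A^\intercal y$. It contains all differences of points of $\mathcal P$, and $h(v)=\norm{\Gamma v}_2^2$ for $v\in\mathcal L$. Consequently, for $p,p'\in\mathcal P$,
\begin{equation}\label{eq:gap}
h(p')=h_p(p')+\norm{\Gamma(p'-p)}_2^2,\qquad
h(p)+h(p')=\norm{\Gamma(p'-p)}_2^2+\sum_{j=1}^{2m}p_jp'_{\bar\jmath},
\end{equation}
where $h_p$ is the linearization of $h$ at $p$. In particular $h$ is convex on $\mathcal P$. For $\Delta>0$ put
\[
K(\Delta)=\{p\in\mathcal P:h(p)\le\Delta\},\qquad R_j(\Delta)=\sup_{p\in K(\Delta)}p_j\in[0,\infty].
\]
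Contracting towards $p^*$ shows that $R_j(\lambda\Delta)\le\lambda R_j(\Delta)$ for $\lambda\ge1$.

\smallskip\noindent\emph{Two procedures.}
First, we can multiply $h$ by at most $1-1/(4d)$ with one step of Frank--Wolfe type. Given $p\in\mathcal P$, find $p'\in\mathcal P$ with $h_p(p')\le0$ and $\norm{\Gamma(p'-p)}_\infty\le\sqrt{h(p)}$. By \eqref{eq:gap}, $p^*$ is such a point. Then
\[
h\Big(p+\frac{p'-p}{2d}\Big)\le\Big(1-\frac1{2d}\Big)h(p)+\frac{d\,h(p)}{4d^2}=\Big(1-\frac1{4d}\Big)h(p).
\]
Second, given $p\in K(\Delta)$, consider the polyhedron of points $p'\in\mathcal P$ with $h_p(p')\le\Delta$ and $\norm{\Gamma(p'-p)}_\infty\le\sqrt{2\Delta}$. By \eqref{eq:gap} it lies between $K(\Delta)$ and $K(3d\Delta)$. Maximizing each coordinate over it gives values $\widetilde R_j$ with
\begin{equation}\label{eq:ranges}
R_j(\Delta)\le\widetilde R_j\le3d\,R_j(\Delta).
\end{equation}

\smallskip\noindent\emph{The state.}
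Let $\gamma=12md$. We maintain a number $\Delta_0>0$, a point of $K(\Delta_0)$, a set $B$ of indices, and numbers $0<U_j<\infty$ with $R_j(\Delta_0)\le U_j$ for $j\in B$. We start with any $p\in\mathcal P$, with $\Delta_0=h(p)+1$ and $B=\emptyset$. Call $j$ \emph{free} if neither $j$ nor $\bar\jmath$ is in $B$. Call $j\in B$ \emph{correct} if $p_j^*\ge U_j/\gamma$.

Let $\mathcal T$ be the polyhedron of all $(p,v,\alpha,\beta)\in\mathcal P\times\mathcal L\times[0,\infty)^2$ such that
\begin{gather*}
\norm{\Gamma v}_\infty\le\alpha,\qquad\quad p_j\le v_j\quad(j\text{ free}),\\
p_j,\,|v_j|\le U_j\quad\text{and}\quad p_{\bar\jmath},\,|v_{\bar\jmath}|\le3d\gamma\beta/U_j\qquad(j\in B).
\end{gather*}
The \emph{value} of such a point is $\max(\alpha^2,\beta)$. On a free pair, $p_jp_{\bar\jmath}\le v_jv_{\bar\jmath}$. On any other pair, both $p_jp_{\bar\jmath}$ and $|v_jv_{\bar\jmath}|$ are at most $3d\gamma\beta$. Hence
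\begin{equation}\label{eq:value}
h(p)\le h(v)+6md\gamma\beta\le d\alpha^2+\tfrac12\gamma^2\beta\le\gamma^2\max(\alpha^2,\beta).
\end{equation}

\smallskip\noindent\emph{Claim.}
Let $0<\Delta\le\Delta_0$. Suppose that $R_j(\Delta)\ge U_j/(3d\gamma)$ for all $j\in B$, and that every free $j$ has $p_j^*=0$ or $p_j^*<R_j(\Delta)/(4m)$. Then $\mathcal T$ has a point of value at most $2\Delta$.

To prove this, choose for each free $j$ a point of $K(\Delta)$ whose $j$th coordinate is at least $4mp_j^*$. For every other $j$ choose $p^*$. The average $\bar p$ of these $2m$ points lies in $K(\Delta)$, and $\bar p_j\ge2p_j^*$ for free $j$. For $j\in B$, both $p_j^*$ and $\bar p_j$ lie in $[0,U_j]$. By \eqref{eq:gap}, both $p^*_{\bar\jmath}$ and $\bar p_{\bar\jmath}$ lie in $[0,2\Delta/R_j(\Delta)]$, and $\norm{\Gamma(\bar p-p^*)}_2^2\le\Delta$. So $(p^*,\bar p-p^*,\sqrt\Delta,2\Delta)\in\mathcal T$, as claimed.

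\smallskip\noindent\emph{Approximating the least value.}
Suppose $\mathcal T\ne\emptyset$, and compute $\eta=\min_{\mathcal T}(\alpha+\beta)$. If $\eta=0$, then \eqref{eq:value} gives a solution and we stop. Otherwise every value is at least $\alpha_0^2$, where $\alpha_0=\min(\eta/2,\sqrt{\eta/2})$. Since $\alpha$ can always be increased, imposing $\alpha\ge\alpha_0$ does not change the infimum $V^*>0$ of the values.

With this constraint, let $\beta+\alpha^2/2$ be minimized at a point with coordinates $\widehat\alpha,\widehat\beta$. That point also minimizes $\beta+\widehat\alpha\alpha$. Lemma~\ref{lem:search}, with the linear objective $\beta$, with $t=\alpha$ and with $\psi(s)=s$, gives $s\in[\widehat\alpha,4\widehat\alpha]$ at polynomial cost. Minimizing $\beta$ subject to $\alpha\le s$ then gives a point whose value $V$ satisfies
\[
V\le\max(16\widehat\alpha^2,\widehat\beta)\le32\big(\widehat\beta+\widehat\alpha^2/2\big)\le48V^* .
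\]

\smallskip\noindent\emph{A round.}
If $\mathcal T$ is empty, put $\Delta=\Delta_0$. Otherwise compute $V$ as above and put $\Delta=\min(\Delta_0,V/100)$. In both cases $\mathcal T$ has no point of value at most $2\Delta$.

If $\Delta=\Delta_0$, we already have a point of $K(\Delta)$. If not, \eqref{eq:value} gives a point with $h\le100\gamma^2\Delta$, and $O(d\log\gamma)$ Frank--Wolfe steps bring it into $K(\Delta)$. Compute the values \eqref{eq:ranges}, and update $B$ as follows.
\begin{enumerate}
\item If some $j\in B$ has $\widetilde R_j<U_j/\gamma$, delete it from $B$. It is not correct, since $p_j^*\le\widetilde R_j$.
\item Otherwise insert into $B$ all currently free $j$ with $0<\widetilde R_j<\infty$, setting $U_j=\widetilde R_j$. In this case the first hypothesis of the Claim holds for the old $B$, by \eqref{eq:ranges}, so the second must fail. Thus some free $j$ has $p_j^*>0$ and $p_j^*\ge R_j(\Delta)/(4m)\ge\widetilde R_j/\gamma$. This index is inserted, and it is correct.
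\end{enumerate}
Finally replace $\Delta_0$ by $\Delta$. The conditions on the state are preserved.

A correct index is never deleted, so there are at most $2m$ rounds of the second kind. At most $2m$ rounds of the first kind can occur in succession. The algorithm therefore stops with a solution after $O(m^2)$ rounds, each of polynomial cost.
\end{proof}

\end{document}
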